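\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{On Trading Rank for Speed in Low-Rank Kalman--Bucy Filters\\
for Slowly Varying Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs a low-rank Kalman--Bucy filter whose rank need not grow
with the number of unstable modes. The coefficients are assumed to vary at a
sufficiently small rate $\delta$ inside a compact set of stabilizable and
detectable triples, with a known bound on the frozen-time Riccati solutions;
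no spectral gap is needed. The gain is a time average along a noisy closed-loop
Oja flow with $r$ columns that runs at speed $1/\eps$. If $r>2\eps$, a suitable
averaging rate brings the long-time error covariance within
$O((\eps\delta)^{2/3}+\delta^2)$ of the optimal one. Thus one column at any
speed above two, or three columns at unit speed, suffice. More generally, under
slow variation and slow averaging the $q$th error moment is bounded if
$q<r/\eps$, and a scalar example shows that this threshold is exact for the
proposed filter.
\end{abstract}

\section{Introduction}

The Kalman--Bucy filter \cite{KB} is the optimal estimator for a linear Gaussian
system in continuous time. Its gain comes from an $n\times n$ Riccati equation,
which is too costly to store and integrate when the state dimension $n$ is large.

Two devices are commonly used to avoid this equation. The first confines the
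covariance to an $r$-dimensional subspace moved by Oja's principal component flow
\cite{BS,TO24,Tranninger}. The gain then lies in that subspace. Consequently $r$
must cover all unstable modes, and the optimal gain can be recovered only if it
happens to lie in the subspace too. The second device is the Chandrasekhar
algorithm \cite{Kailath,Lindquist}. It produces the optimal gain however many
modes are unstable, but it relies on constant coefficients.

Ohki \cite{Ohki} recently examined the first device for linear time-varying (LTV)
systems, with the Oja flow running $1/\eps$ times as fast as the plant. His
tracking analysis assumes a uniform spectral gap and rigidly moving eigenvectors.
He asks how $\eps$ should be chosen, and he leaves the accuracy of the low-rank
filter open. We take up both questions for a modified filter, in which the speed
of the flow can take over the role of its rank. The flow is driven by the
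closed-loop matrix and by artificial noise, and the gain is averaged over time.

We make two contributions. Both concern coefficients that vary at rate at most
$\delta$ in a compact set of stabilizable and detectable triples, and both use a
known bound on the frozen-time Riccati solutions.
\begin{enumerate}
\item For every $r\ge1$, and from every initial value, the gain tracks the
frozen-time Kalman gain with error $O((\eps\delta)^{1/3})$ when $\eps\delta$ is
small and the averaging rate is tuned (Theorem~\ref{thm:track}). The proof rests
on an exact Chandrasekhar-type identity for time-varying coefficients.
\item If $\delta$ is also small and
\[
r/\eps>q,
\]
then the $q$th moment of the estimation error is bounded. For $q=2$, the long-time
error covariance exceeds that of the time-varying Kalman--Bucy filter by
$O((\eps\delta)^{2/3}+\delta^2)$ (Theorem~\ref{thm:filter}). If $r/\eps\le q$,
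the $q$th moment diverges for a scalar time-invariant plant at all small
averaging rates (Proposition~\ref{prop:toy}).
\end{enumerate}
The constants depend on the compact set, and hence on $n$, and are not explicit.
The number of unstable modes may thus affect how slow the variation must be, but
it does not enter the condition on $r$ and $\eps$.

Section~2 fixes the setting and reviews related work. Section~3 introduces the
flow, treats the scalar example, and proves the tracking theorem. Section~4
analyzes the estimation error, and Section~5 concludes.

\paragraph*{Notation:}
$|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the induced
norm. $A^\top$ and $A^\dagger$ are the transpose and the conjugate transpose.
Inequalities between symmetric matrices refer to the semidefinite order. We write
$a_+=\max\{a,0\}$ and $\|\xi\|_{L^k}=(\E|\xi|^k)^{1/k}$ for $k>0$. The quadratic
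variation of a continuous local martingale $M$ is $[M]$.

\section{Previous Works}

Consider
\begin{equation}\label{eq:plant}
dx=A(t)x\,dt+G(t)\,dw,\qquad dy=C(t)x\,dt+dv,
\end{equation}
where $x\in\R^n$, and $w\in\R^m$ and $v\in\R^p$ are standard Wiener processes.
The initial state is Gaussian with mean $\bar x$ and covariance $P(0)$, and
$x(0),w,v$ are independent. A gain $K(t)\in\R^{n\times p}$ defines the filter
\begin{equation}\label{eq:filter}
d\tilde x=A\tilde x\,dt+K(dy-C\tilde x\,dt),\qquad \tilde x(0)=\bar x.
\end{equation}
The Kalman--Bucy filter uses $K=PC^\top$, where
\begin{equation}\label{eq:ric}
\dot P=AP+PA^\top+GG^\top-PC^\top CP.
\end{equation}

The low-rank filter of Bonnabel and Sepulchre \cite{BS}, and its modification by
Yamada and Ohki (see \cite{TO24}), replace $P$ by $UP_rU^\top$. Here $P_r$ solves
an $r\times r$ Riccati equation and $U$ solves the Oja flow
$\eps\dot U=(I-UU^\top)AU$. The range of $U$ is that of a solution of
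$\eps\dot Z=AZ$ \cite{TO25}. For controllable and observable time-invariant
systems with a spectral gap, Tsuzuki and Ohki \cite[Theorem~3]{TO24} proved that
this filter is stable exactly when $r$ is at least the number of unstable
eigenvalues. The LTV observers of \cite{Tranninger} and the time-uniform ensemble
results of \cite{CSW} also represent every unstable direction. Dynamical low-rank
approximation leads to the same type of filter \cite{NT}.

For constant coefficients and $P(0)=0$, the Chandrasekhar equations
\begin{equation}\label{eq:chandra}
\dot Z=(A-KC)Z,\quad \dot K=ZZ^\top C^\top,\qquad Z(0)=G,\quad K(0)=0,
\end{equation}
give the optimal gain with $m$ columns \cite{Kailath}. Extensions to specially
structured time variation appear in \cite{SK}.

The ingredients of our flow have precedents. Estimating a steady-state gain by
averaging simulated errors over time is the idea of the two-sample Kalman filter
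\cite{SVH}, and temporal smoothing of ensemble gains was used in \cite{SMM}. The
artificial noise is that of the ensemble Kalman--Bucy filter with perturbed
observations \cite{BD}. Formal averaging at a stabilizing gain gives a continuous
version of Kleinman's iteration \cite{Kleinman}. Our Lyapunov function is the
usual one for adaptive laws with leakage \cite{IK}, and frozen-time Lyapunov
arguments go back to \cite{Desoer}. What we add is the identity \eqref{eq:id},
the resulting global analysis for LTV systems, and the exact moment threshold.

We use the following classical facts \cite{KS}. Let $\Theta=(A,G,C)$ be constant,
with $(A,G)$ stabilizable and $(C,A)$ detectable. Then \eqref{eq:ric} has exactly
one positive semidefinite equilibrium $P_*$, and every positive semidefinite
solution converges to it. With $K_*:=P_*C^\top$, the matrix $F_*:=A-K_*C$ is
Hurwitz. Define $Q>0$ by
\[
F_*^\top Q+QF_*=-I.
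\]
By the implicit function theorem, $P_*$, $K_*$ and $Q$ are smooth functions of
$\Theta$ on the open set of such triples. They are therefore bounded and Lipschitz
on its compact subsets.

\section{Main Results}

Throughout, $\cS$ is a compact set of stabilizable and detectable triples, and
\begin{equation}\label{eq:ass}
\Theta(t)\in\cS,\qquad |\Theta(t)-\Theta(t')|\le\delta|t-t'|\qquad(t,t'\ge0).
\end{equation}
We write $P_*(t)$, $K_*(t)$, $Q(t)$ for the values at $\Theta(t)$. Fix an integer
$r\ge1$ and a positive number
\[
\rho\ge\max_{\cS}\|P_*\|\,|C|.
\]
Put $\bar K:=K\min\{1,\rho/|K|\}$, $\Sigma:=[\,G\ \ \bar K\,]$ and $F:=A-KC$.
For $\eps,\eta>0$, we generate the gain by
\begin{equation}\label{eq:flow}
\eps\,dZ=FZ\,dt+\sqrt{\eps/r}\;\Sigma\,dB,\qquad
\eps\dot K=\eta\,(ZZ^\top C^\top-K).
\end{equation}
Here $Z\in\R^{n\times r}$, and $B$ is an $(m+p)\times r$ matrix of independent
standard Wiener processes, independent of the plant. The initial values $Z(0)$
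and $K(0)$ are deterministic and arbitrary.

Without noise, the range of $Z$ would follow the Oja flow of $A-KC$. One may also
read \eqref{eq:flow} as \eqref{eq:chandra} with forgetting at rate $\eta$, the
noise restoring what is forgotten. The flow stores $n(r+p)$ numbers and applies
$A(t)$ to only $r$ vectors. It uses neither $A(t)^\top$ nor past coefficients.

The small parameter of the analysis is
\[
\omega:=\sqrt\eta+\eps\delta/\eta .
\]
The first term measures the sampling error and the second the lag. For
$\delta>0$, the choice $\eta=(\eps\delta)^{2/3}$ gives $\omega=2(\eps\delta)^{1/3}$.

Let $\Phi$ be the transition matrix of $\dot z=F(t)z$. Given $B$, the error
$x-\tilde x$ is a centered Gaussian vector with covariance
\begin{equation}\label{eq:S}
S(t)=\Phi(t,0)P(0)\Phi(t,0)^\top
+\int_0^t\Phi(t,u)(GG^\top+KK^\top)\Phi(t,u)^\top du.
\end{equation}

We analyze the flow in its own time $s=t/\eps$, keeping the same symbols for all
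processes. With a standard matrix Wiener process $W$, it reads
\begin{equation}\label{eq:fast}
dZ=FZ\,ds+r^{-1/2}\Sigma\,dW,\qquad \frac{dK}{ds}=\eta(YC^\top-K),\qquad Y:=ZZ^\top.
\end{equation}
In this time, $\Theta$ has Lipschitz constant $\beta:=\eps\delta\le\omega\eta$. Set
\[
h:=|Z|^2+|K|^2,\qquad \pi_s(u):=e^{-\eta(s-u)_+/2}.
\]
The letters $c$ and $\kappa$ denote positive constants that may change from line
to line. They, and the meaning of ``sufficiently small'', depend only on $\cS$,
$r$ and $\rho$ unless stated otherwise. A constant $\kappa_0$ may also depend on
$Z(0)$ and $K(0)$.

\begin{prop}\label{prop:energy}
If $\omega$ is sufficiently small, then \eqref{eq:fast} has a unique global
solution. Moreover, for $s,T\ge0$ and $0\le\theta\le c$,
\begin{equation}\label{eq:energy}
\E\exp\Big(\theta\int_0^{s+T}\pi_s h\,du\Big)
\le\exp\Big(\kappa\theta\Big(T+\frac{1+\kappa_0e^{-\eta s/2}}{\eta}\Big)\Big).
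\end{equation}
\end{prop}

The proof is in Appendix~\ref{app:energy}. The proposition shows that the gain
always keeps $Z$ under control. It does not follow that the gain controls the
estimation error, because $Z$ may fail for a long time to reveal an instability
of $F$. A scalar example quantifies this effect.

\begin{prop}\label{prop:toy}
Let $n=m=p=1$, $A=C=1$, $G=1/4$, $P(0)=1$, $Z(0)=0$ and $K(0)=0$. For every
$r\ge1$ there is $\eta_0>0$ such that, if $\eta\le\eta_0$, $\eps>0$ and
$q\ge r/\eps$, then $\E|x(t)-\tilde x(t)|^q$ grows at least exponentially in $t$.
\end{prop}

Appending stable, unforced and unobserved states gives the same conclusion in
every dimension.

\begin{proof}
We have $K\ge0$ and $\rho\ge P_*>2$. Stop the flow when $K$ reaches $1/4$. Until
then $\bar K=K$, $F=1-K\in[3/4,1]$ and $\sigma^2:=1/16+K^2\in[1/16,1/8]$. The
pair $(Y,K)$ has generator $\mathcal L_+$, where
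\[
\mathcal L_\pm:=(\pm2FY+\sigma^2)\partial_Y+\frac{2\sigma^2Y}{r}\partial_Y^2
+\eta(Y-K)\partial_K .
\]
Let $a(K):=rF/\sigma^2$, choose $b$ with $b'(K)=Ka'(K)$, and put
$f:=e^{-a(K)Y+b(K)}$. The function $f$ is bounded on the strip $Y\ge0$,
$0\le K\le1/4$. For every smooth $u$, direct differentiation gives
\begin{equation}\label{eq:doob}
(\mathcal L_++rF)(fu)=f\,(\mathcal L_-u+Vu),\qquad V:=-\eta a'(K)(Y-K)^2.
\end{equation}
Since $-a'\ge r/\sigma^2\ge1$, we have $V\ge\eta\varphi$ with
$\varphi:=\min\{1,(Y-K)^2\}$.

We build $u$ from two functions. The first is $g:=\exp(Y+(K-1/4)/\eta)$, for which
\[
\mathcal L_-g\le\big(\tfrac1{16}-\tfrac14Y-\tfrac34K\big)g
\le-\tfrac1{16}g+e^{-1/(12\eta)}.
\]
Indeed, the bracket exceeds $-1/16$ only if $Y<1/2$ and $K<1/6$. The second is
$\chi=\chi(Y-K)$, where $\chi$ is smooth and compactly supported with
$\chi(0)=0$, $\chi'(0)=1$ and $\chi''(0)=16r$. On $Y=K$,
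\[
\mathcal L_-\chi=-2FK+\sigma^2+32\sigma^2K\ge1/16 .
\]
As $\mathcal L_-\chi$ is bounded and Lipschitz on the strip, uniformly in
$\eta\le1$, it follows that $\mathcal L_-\chi\ge1/32-\kappa\varphi$.

Choose $c_0>0$ with $c_0\kappa\le1/2$ and $c_0|\chi|\le1/2$, and set
$u:=1+c_0\eta\chi-2g$. Then $u\le2$, and for small $\eta$,
\[
(\mathcal L_-+\eta\varphi)u
\ge\frac{c_0\eta}{32}+\Big(\frac18-2\eta\Big)g-2e^{-1/(12\eta)}
\ge\frac{c_0\eta}{64}\ge\nu u,\qquad \nu:=\frac{c_0\eta}{128}.
\]
By \eqref{eq:doob}, the stopped process
$\exp\big(\int_0^s(rF-V+\eta\varphi-\nu)\big)fu$ is a local submartingale. It is
bounded above on bounded time intervals, so it is a submartingale. It is positive
at $s=0$ for small $\eta$, and negative once $K$ has reached $1/4$. Hence
\[
\E\exp\Big(r\int_0^sF\Big)\ge c\,e^{\nu s}.
\]
In plant time this says $\E\,\Phi(t,0)^{r/\eps}\ge c\,e^{\nu t/\eps}$. By
\eqref{eq:S}, $S(t)\ge\Phi(t,0)^2$. The $q$th error moment is a constant multiple
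of $\E S(t)^{q/2}$, so Jensen's inequality completes the proof.
\end{proof}

Section~4 will show that no system in our class forces a lower threshold. We
first prove that the gain itself converges for every rank.

\begin{thm}\label{thm:track}
Assume \eqref{eq:ass}, and let $\omega$ be sufficiently small. For every initial
value of \eqref{eq:fast} there is a deterministic $s_0$ such that
\begin{equation}\label{eq:B1}
\E\exp\big(|K(s)-K_*(s)|/\omega\big)\le\kappa\qquad(s\ge s_0).
\end{equation}
Moreover, let $s\ge s_0$, $T>0$ and $\tau:=\min\{1,\eta T\}$. If
$0\le\theta\tau\le c$, then
\begin{equation}\label{eq:B2}
\E\exp\Big(\theta\int_s^{s+T}|K-K_*|\,du\Big)
\le\exp\big(\kappa\theta(\omega+\theta\tau)T\big).
\end{equation}
\end{thm}

Here $\delta$ need not be small, since $\omega$ can be reduced by reducing $\eps$
and $\eta$. The proof uses a global error bound for the algebraic Riccati
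equation, proved in Appendix~\ref{app:ric}.

\begin{lemma}\label{lem:are}
Let $\Theta\in\cS$, $X\ge0$, $N\ge0$ and $K\in\R^{n\times p}$, and put
\[
\zeta:=|AX+XA^\top+GG^\top-KK^\top-N|+|K-XC^\top| .
\]
Then
\begin{enumerate}
\item[(a)] $X\le P_*+\kappa\zeta I$ and $(|K|^2-\rho^2)_+\le\kappa\zeta$;
\item[(b)] $|X-P_*|\le\kappa(\zeta+|N|)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Write $\av{f}_a(s):=a\int_0^se^{-a(s-u)}f(u)\,du$ and $\av f:=\av f_\eta$. We show
that $X:=\av Y$ nearly solves the algebraic Riccati equation. This matrix may
have full rank, and the algorithm never forms it.

\emph{Step 1: an exact identity.} By It\^o's formula,
\[
dY=(FY+YF^\top+\Sigma\Sigma^\top)\,ds+dM,\qquad
dM:=r^{-1/2}(\Sigma\,dW\,Z^\top+Z\,dW^\top\Sigma^\top).
\]
The gain equation gives $YC^\top=K+\eta^{-1}dK/ds$, and therefore
\[
KCY+YC^\top K^\top=2KK^\top+\eta^{-1}\frac{d}{ds}(KK^\top).
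\]
With $\Xi:=KK^\top-\bar K\bar K^\top\ge0$, we obtain
\[
dY+\eta^{-1}d(KK^\top)+KK^\top ds=(AY+YA^\top+GG^\top-\Xi)\,ds+dM .
\]
Integrate against $\eta e^{-\eta(s-u)}$, and put
$R(s):=\eta\int_0^se^{-\eta(s-u)}dM(u)$. This yields
\begin{equation}\label{eq:id}
\begin{aligned}
\av{AY+YA^\top+GG^\top}-KK^\top
={}&\av\Xi+\eta Y-\eta X-R\\
&-e^{-\eta s}\big(\eta Y(0)+K(0)K(0)^\top\big).
\end{aligned}
\end{equation}
In addition, $K=\av{YC^\top}+e^{-\eta s}K(0)$. The quadratic term on the left of
\eqref{eq:id} involves only the current gain, and no stability of $F$ has been used.

\emph{Step 2: the residual.} Let $\zeta(s)$ be the quantity in
Lemma~\ref{lem:are} for $\Theta(s)$, $X(s)$, $K(s)$ and $N:=\av\Xi+\eta Y$.
We have $|\Theta(u)-\Theta(s)|\le\beta(s-u)$, and the double average
$\av{\av\cdot}$ has kernel $\eta^2(s-u)e^{-\eta(s-u)}$. Hence
\begin{equation}\label{eq:zeta}
\zeta\le|R|+\eta\av h+\kappa\frac\beta\eta\big(1+\av{\av h}\big)+\kappa_0e^{-\eta s}.
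\end{equation}
Put $J:=(\eta+|R|^2)^{1/2}$ and $d\widehat M:=\Tr(R\,dM)/J$. Since $\Sigma$ is
bounded, $d[\widehat M]\le\kappa h\,ds$. From $dR=-\eta R\,ds+\eta\,dM$ and
$J\ge\sqrt\eta$, It\^o's formula gives
\[
dJ\le\eta\big(-J+\sqrt\eta+\kappa\sqrt\eta\,h\big)ds+\eta\,d\widehat M .
\]
As $J(0)=\sqrt\eta$, it follows that
\begin{equation}\label{eq:R}
|R(s)|\le\sqrt\eta+\kappa\sqrt\eta\,\av h+\eta\int_0^se^{-\eta(s-u)}d\widehat M(u).
\end{equation}

Call a process \emph{controlled} if it is bounded above, for all $s$, by an
expression
\begin{equation}\label{eq:ctrl}
\kappa\omega+\kappa_0e^{-\eta s/2}
+\kappa\omega\int_0^s\eta e^{-\eta(s-u)/2}h(u)\,du
+\int_0^s\phi(s-u)\,d\widehat M(u),
\end{equation}
where $\phi$ is deterministic and smooth, with
$0\le\phi(u)\le\kappa\eta e^{-\eta u/2}$. Sums and constant positive multiples of
controlled processes are controlled. So are their averages $\av\cdot_a$ for
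$a\ge\eta$, by the stochastic Fubini theorem and the inequality
\[
a\int_0^ue^{-a(u-u')}e^{-\eta u'/2}du'\le2e^{-\eta u/2}.
\]
By \eqref{eq:zeta} and \eqref{eq:R}, $\zeta$ is controlled.

\emph{Step 3: the gain error is controlled.} Lemma~\ref{lem:are}(a) gives
$|\Xi|\le(|K|^2-\rho^2)_+\le\kappa\zeta$ at every time. Parts (a) and (b) then give
\begin{equation}\label{eq:sandwich}
P_*-\kappa\big(\zeta+\av\zeta+\eta h\big)I\le X\le P_*+\kappa\zeta I .
\end{equation}
To remove the pointwise term $\eta h$, we use the fact that $X$ cannot decrease
quickly: $X(u)\le e^{\eta(s-u)}X(s)$ for $u\le s$. With $a:=\sqrt\eta<1$, this
implies $X\ge(1-\sqrt\eta)\av X_a$. Also,
\[
\av{\eta h}_a\le\sqrt\eta\,\av h,\qquad
|\av{P_*}_a-P_*|\le\kappa(\beta/a+e^{-as}).
\]
Applying $\av\cdot_a$ to the lower bound in \eqref{eq:sandwich}, we find
\[
X\ge P_*-\kappa\big(\omega+e^{-\eta s}+\omega\av h+\av{\zeta+\av\zeta}_a\big)I .
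\]
Together with the upper bound in \eqref{eq:sandwich}, this shows that $|X-P_*|$
is controlled. Hence so is $|K-K_*|\le\kappa|X-P_*|+\zeta$.

\emph{Step 4: exponential moments.} Choose $s_0$ so that
$\kappa_0e^{-\eta s_0/2}\le\omega$, both in \eqref{eq:energy} and in the bound
\eqref{eq:ctrl} for $|K-K_*|$. Let $s\ge s_0$ and $0\le b\le c$, and let $f$ be
deterministic with $0\le f\le\kappa b\pi_s$. The process
$\exp(2\int f\,d\widehat M-2\int f^2d[\widehat M])$ is a supermartingale. So the
Cauchy--Schwarz inequality and \eqref{eq:energy} give
\begin{align}
\E\exp\Big(\kappa\omega b\int_0^{s+T}\!\pi_sh\,du+\int_0^{s+T}\!f\,d\widehat M\Big)
&\le\Big(\E\exp\Big(\kappa(\omega b+b^2)\int_0^{s+T}\!\pi_sh\,du\Big)\Big)^{1/2}
\nonumber\\
&\le\exp\big(\kappa(\omega b+b^2)(T+\eta^{-1})\big).\label{eq:master}
\end{align}
To get \eqref{eq:B1}, divide \eqref{eq:ctrl} by $\omega$ and use
\eqref{eq:master} with $T=0$ and $b=\eta/\omega\le\omega$. To get \eqref{eq:B2},
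integrate \eqref{eq:ctrl} over $[s,s+T]$ and multiply by $\theta$. For $u\le s+T$,
\[
\int_{\max\{s,u\}}^{s+T}\eta e^{-\eta(s'-u)/2}ds'\le2\tau\pi_s(u).
\]
Thus \eqref{eq:master} applies with $b=\theta\tau$, and
$\tau(T+\eta^{-1})\le2T$ finishes the proof.
\end{proof}

\section{Estimation Accuracy}

We now compare the filter \eqref{eq:filter}, \eqref{eq:flow} with the
time-varying Kalman--Bucy filter. In this section, constants and smallness
conditions may also depend on $\eps_0$ and on the order of the moment considered.

\begin{thm}\label{thm:filter}
Assume \eqref{eq:ass}. Let $q>0$ and $0<\eps_0<r/q$. If $\eps\le\eps_0$, and if
$\omega$ and $\delta$ are sufficiently small, then for all initial values
\[
\sup_{t\ge0}\E|x(t)-\tilde x(t)|^q<\infty .
\]
Moreover, $S(t)\ge P(t)$ and
\begin{equation}\label{eq:acc}
\limsup_{t\to\infty}\|S(t)-P(t)\|_{L^{q/2}}\le\kappa(\omega^2+\delta^2).
\end{equation}
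In particular, if $\eps\le\eps_0<r/2$, $\delta>0$ is sufficiently small and
$\eta=(\eps\delta)^{2/3}$, then
\[
\limsup_{t\to\infty}\big|\E[(x-\tilde x)(x-\tilde x)^\top](t)-P(t)\big|
\le\kappa\big((\eps\delta)^{2/3}+\delta^2\big).
\]
\end{thm}

The threshold has a simple interpretation. While $F$ has an unstable eigenvalue
with real part $\alpha$, the $q$th power of the error grows like $e^{q\alpha t}$.
The probability that all $r$ columns of $Z$ stay small during this time decays
like $e^{-r\alpha t/\eps}$. The next lemma makes this comparison rigorous.

\begin{lemma}\label{lem:phi}
Let $k>0$ and $\eps\le\eps_0$, and let $\omega$ and $\delta$ be sufficiently
small. For $t\ge t'\ge\eps s_0$,
\[
\E\|\Phi(t,t')\|^k\le\kappa e^{-c(t-t')},
\]
provided that $t-t'\le1$ or $k<r/\eps_0$.
\end{lemma}

\begin{proof}
Write $t'=\eps s$, $t=\eps(s+T)$, $\tau=\min\{1,\eta T\}$ and $\Phi=\Phi(t,t')$.
We work in the time of the flow, where $\Phi$ is the transition matrix of
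$dz/ds=\eps Fz$. Along its solutions,
\[
\frac d{ds}z^\top Qz\le\eps\big(-1+\kappa\delta+\kappa|K-K_*|\big)|z|^2 .
\]
For small $\delta$, there are therefore constants $c_1,\kappa_1>0$ with
\begin{equation}\label{eq:first}
\log\|\Phi\|\le\kappa-c_1\eps T+\kappa_1\eps\int_s^{s+T}|K-K_*|\,du .
\end{equation}
If $\eps\tau\le c_2$ for a sufficiently small constant $c_2$, the claim follows
from \eqref{eq:B2} with $\theta=k\kappa_1\eps$. This covers the case
$t-t'\le1$, because then $\eps\tau\le\eta\le\omega^2$.

Suppose now that $\eps\tau>c_2$ and $k<r/\eps_0$. Then
\begin{equation}\label{eq:long}
\eps>c_2,\qquad T>c_2/(\eps_0\eta),\qquad T+\eta^{-1}\le\kappa T .
\end{equation}
Let $H\ge1$ and $L\ge2$, to be chosen later. We take $\omega$, and hence $\eta$,
small in terms of $H$ and $L$. Constants $c_H,\kappa_H$ may depend on $H$ but not
on $L$. By \eqref{eq:long}, $T\ge L$, so we can divide $[s,s+T]$ into blocks of a
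common length $\ell\in[L,2L]$.

Let $\Phi_j$ be the transition matrix over block $j$. Let $K_j,F_j,\Sigma_j$ be
the values at its left end, and put
\[
\alpha_j:=\big(\max\{\mathrm{Re}\,\lambda:\lambda\text{ is an eigenvalue of }F_j\}\big)_+ .
\]
Call the block \emph{regular} if the integral of $h$ over it is at most $H\ell$.
Set $g_j:=\alpha_j\ell$ if block $j$ is regular, and $g_j:=0$ otherwise.

\emph{Step 1: growth over a block.} On a regular block, $|K|\le\sqrt H$ at some
time, and $|dK/ds|\le\kappa\eta(1+h)$. Since $\beta\le\eta$, throughout such a
block
\begin{equation}\label{eq:reg}
|K-K_j|+|F-F_j|+|\Sigma-\Sigma_j|\le\iota:=\kappa\eta H\ell\le1,
\qquad |K_j|\le\sqrt H+1 .
\end{equation}
Schur triangularization gives
$\|e^{\eps\ell F_j}\|\le\kappa_H\ell^ne^{\eps\ell\alpha_j}$. By Gronwall's
inequality, $\|\Phi_j-e^{\eps\ell F_j}\|\le1$ for small $\eta$. On an irregular
block,
\[
\log\|\Phi_j\|\le\kappa\int(1+|K|)
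\le\kappa\Big(\ell+\Big(\ell\int h\Big)^{1/2}\Big)\le\kappa H^{-1/2}\int h .
\]
Summing over the blocks, with $\mu:=\kappa_H(\log L)/L$, we obtain
\begin{equation}\label{eq:second}
\log\|\Phi\|\le\eps\sum_jg_j+\mu T+\kappa H^{-1/2}\int_s^{s+T}h\,du .
\end{equation}

\emph{Step 2: an unstable block is rarely regular.} Condition on the past
$\mathcal F_j$ at the left end of block $j$. We claim that
\begin{equation}\label{eq:ball}
\E[e^{rg_j}\mid\mathcal F_j]\le\kappa_H\ell^{r/2}.
\end{equation}
We may assume $\alpha_j>0$ and $|K_j|\le\sqrt H+1$, since otherwise $g_j=0$.
Then $\alpha_j\le\kappa_H$. Take a unit vector $\psi\in\mathbb C^n$ with
$\psi^\dagger F_j=\lambda\psi^\dagger$ and $\mathrm{Re}\,\lambda=\alpha_j$.

If $\psi^\dagger\Sigma_j$ vanished, then $\psi^\dagger G=0$ and
$\psi^\dagger K_j=0$, so $\psi^\dagger A=\lambda\psi^\dagger$. Stabilizability
excludes this whenever $\mathrm{Re}\,\lambda\ge0$. The tuples
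$(\Theta,K_j,\psi,\lambda)$ in question, with $\mathrm{Re}\,\lambda\ge0$ allowed,
range over a compact set. Therefore $|\psi^\dagger\Sigma_j|\ge c_H$.

Translate the block to $[0,\ell]$, and put $f(u):=\min\{1,\ell-u\}e^{-\lambda u}$.
Apply It\^o's formula to $e^{-\lambda u}\psi^\dagger Z(u)$ and average over the
last unit of time:
\[
\int_{\ell-1}^\ell e^{-\lambda u}\psi^\dagger Z\,du
=\psi^\dagger Z(0)+\gamma+\gamma_1+\gamma_2,
\]
where
\begin{gather*}
\gamma:=r^{-1/2}\int_0^\ell f\psi^\dagger\Sigma_j\,dW,\qquad
\gamma_1:=\int_0^\ell f\psi^\dagger(F-F_j)Z\,du,\\
\gamma_2:=r^{-1/2}\int_0^\ell f\psi^\dagger(\Sigma-\Sigma_j)\,dW .
\end{gather*}
The $r$ entries of $\gamma$ are conditionally independent and identically
distributed Gaussians, with second moment at least $c_H$. Their real parts or
their imaginary parts have variance at least $c_H/2$. Hence $\gamma$ lies in any
given ball of radius $\varrho$ with probability at most $\kappa_H\varrho^r$.

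If the block is regular, the left side has norm at most
$e^{-\alpha_j(\ell-1)}\sqrt{H\ell}$, and $|\gamma_1|\le\iota\ell\sqrt H$. On
this event, $\gamma_2$ is unchanged if we insert the indicator of
$|\Sigma-\Sigma_j|\le\iota$ into its integrand. The modified integral has second
moment at most $\iota^2\ell$, so its norm exceeds $\sqrt\iota$ with probability
at most $\iota\ell$. Consequently,
\[
\mathbb P(\text{block $j$ is regular}\mid\mathcal F_j)
\le\kappa_H\big(e^{-\alpha_j\ell}\sqrt\ell+\iota\ell+\sqrt\iota\big)^r+\iota\ell
\le\kappa_H\ell^{r/2}e^{-r\alpha_j\ell}.
\]
The last step holds for small $\eta$, because $\alpha_j\ell\le2\kappa_HL$. This
proves \eqref{eq:ball}. Conditioning successively, and enlarging the constant in
$\mu$, we get
\begin{equation}\label{eq:prod}
\E\exp\Big(r\sum_jg_j\Big)\le e^{\mu T}.
\end{equation}

\emph{Step 3: combining the two bounds.} Let $0<\vartheta<k$. The right side of
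\eqref{eq:second} is nonnegative. Hence $k\log\|\Phi\|$ is at most $k$ times
the right side of \eqref{eq:second} plus $\vartheta$ times that of
\eqref{eq:first}.

Apply H\"older's inequality to the three random terms, with exponents $b,b',b'$,
where $b:=r/(k\eps_0)>1$ and $1/b+2/b'=1$. The sum of the $g_j$ is handled by
\eqref{eq:prod}, since $bk\eps\le r$. The integral of $h$ is handled by
\eqref{eq:energy} and \eqref{eq:long} when $H$ is large. The integral of
$|K-K_*|$ is handled by \eqref{eq:B2} when $\vartheta$ is small. The result is
\[
\E\|\Phi\|^k\le\kappa\exp\Big(\big[-c_1\vartheta\eps
+\kappa\vartheta\eps(\omega+\vartheta)+\kappa H^{-1/2}+\kappa\mu\big]T\Big).
\]
Recall that $\eps>c_2$. Choose, in this order, $\vartheta$ small, $H$ large, $L$
large and $\omega$ small. The square bracket is then at most
$-c_1\vartheta\eps/2$.
\end{proof}

We also need the following standard consequence of slow variation. A proof is
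included in Appendix~\ref{app:ric}.

\begin{lemma}\label{lem:slow}
If $\delta$ is sufficiently small, then every solution of \eqref{eq:ric} with
$P(0)\ge0$ satisfies $\limsup_{t\to\infty}|P(t)-P_*(t)|\le\kappa\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
We use plant time. With $\Lambda:=K-PC^\top$, equation \eqref{eq:ric} becomes
\[
\dot P=FP+PF^\top+GG^\top+KK^\top-\Lambda\Lambda^\top .
\]
Comparison with \eqref{eq:S} gives
\[
D(t):=S(t)-P(t)=\int_0^t\Phi(t,u)\Lambda\Lambda^\top\Phi(t,u)^\top du\ge0 .
\]
On a bounded interval, $\|\Phi\|\le\exp(\kappa\int(1+|K|))$, and $\int|K|^2$ has
an exponential moment by \eqref{eq:energy} with $s=0$. All moments of $D$ are
therefore bounded on bounded intervals.

Choose $q'\in(q,r/\eps_0)$ and $k\ge2$ with $1/q'+1/k\le1/q$. By \eqref{eq:B1}
and Lemma~\ref{lem:slow}, there is $t_0\ge\eps s_0$ such that
$\|\Lambda(u)\|_{L^{2k}}\le\kappa(\omega+\delta)$ for $u\ge t_0$. For $t\ge t_0$,
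\[
|D(t)|\le\|\Phi(t,t_0)\|^2|D(t_0)|+\sum_{0\le j<t-t_0}\|\Phi(t,t-j)\|^2d_j,
\]
where
\[
d_j:=\int_{\max\{t_0,t-j-1\}}^{t-j}\|\Phi(t-j,u)\|^2|\Lambda(u)|^2du .
\]
The short-interval case of Lemma~\ref{lem:phi}, with exponent $2k$, gives
$\|d_j\|_{L^{k/2}}\le\kappa(\omega+\delta)^2$. Now use Lemma~\ref{lem:phi} with
exponent $q'$, and H\"older's inequality. In $L^{q/2}$, the first term tends to
zero, and the $j$th summand is at most $\kappa e^{-cj}(\omega+\delta)^2$. We sum
these bounds by Minkowski's inequality if $q\ge2$, and by subadditivity of
$a\mapsto a^{q/2}$ if $q<2$. This proves \eqref{eq:acc}.

Finally, conditional Gaussianity gives $\E|x-\tilde x|^q\le\kappa\E|S|^{q/2}$,
which is bounded because $P$ is bounded. For $q=2$, the error covariance equals
$\E S$, and the last assertion follows from \eqref{eq:acc}.
\end{proof}

Theorem~\ref{thm:filter} and Proposition~\ref{prop:toy} give a design rule. A
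mean-square guarantee for the whole class holds precisely when $\eps<r/2$.
Reducing $\eps$ further improves the accuracy bound until $\eps$ is of order
$\delta^2$. Beyond that point, the bound is dominated by the difference between
the frozen-time gain and the time-varying optimal gain.

\section{Conclusion}

For slowly varying systems in a compact stabilizable and detectable family, a
time-averaged closed-loop flow with a fixed number of columns approaches the
accuracy of the Kalman--Bucy filter. The usual requirement that the rank cover
the unstable modes is replaced by the requirement that rank times speed exceed
the order of the error moment.

The threshold is a property of this flow and is not a lower bound for all
algorithms. The storage saving is substantial only when $p\ll n$. We have not
treated filtering for rapidly varying plants, the size of the initial transient,
or time discretization, and we do not claim that the exponent $2/3$ is optimal.

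\appendix
\section{Proof of Proposition~\ref{prop:energy}}\label{app:energy}

Put $\Gamma:=K-K_*$, write $|\Gamma|_Q^2:=\Tr(\Gamma^\top Q\Gamma)$, and define
\[
\mathcal V:=|Z|_Q^2+\eta^{-1}|\Gamma|_Q^2 .
\]
Since $F=F_*-\Gamma C$, the first term has drift
\[
-|Z|^2-2\Tr(Z^\top Q\Gamma CZ)+|\Sigma|_Q^2,
\]
and the second has drift
\[
2\Tr(Z^\top Q\Gamma CZ)-2\Tr(\Gamma^\top QK).
\]
In both expressions we have omitted the time derivatives of $Q$ and $K_*$, which
contribute at most $\kappa\beta|Z|^2+\kappa(\beta/\eta)(1+|K|^2)$ in total. The
cross terms cancel. Moreover, $\Sigma$ is bounded and
$-2\Tr(\Gamma^\top QK)\le-|\Gamma|_Q^2+|K_*|_Q^2$. For small $\omega$, it follows
that
\[
d\mathcal V\le(\kappa-ch-\eta\mathcal V/2)\,du+dM_{\mathcal V},\qquad
d[M_{\mathcal V}]\le\kappa h\,du,
\]
with a continuous local martingale $M_{\mathcal V}$. The coefficients of
\eqref{eq:fast} are locally Lipschitz, and $\mathcal V$ is radially unbounded with
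drift bounded above. The solution is therefore unique and global.

We have $0<\pi_s\le1$, $0\le\pi_s'\le\eta\pi_s/2$ and
$\mathcal V(0)\le\kappa_0/\eta$. Integrating $d(\pi_s\mathcal V)$ and using
$\mathcal V\ge0$, we get
\[
c\int_0^{s+T}\pi_sh\,du
\le\kappa\Big(T+\frac{1+\kappa_0e^{-\eta s/2}}\eta\Big)
+\int_0^{s+T}\pi_s\,dM_{\mathcal V}.
\]
Multiply by a small constant $\theta_1>0$ and subtract
\[
\frac{\theta_1^2}2\int_0^{s+T}\pi_s^2\,d[M_{\mathcal V}]
\le\frac{c\theta_1}2\int_0^{s+T}\pi_sh\,du .
\]
The exponential supermartingale inequality now gives \eqref{eq:energy} for
$\theta=c\theta_1/2$. Jensen's inequality gives it for smaller $\theta$. \qed

\section{Proofs of Lemmas~\ref{lem:are} and~\ref{lem:slow}}\label{app:ric}

\begin{proof}[Proof of Lemma~\ref{lem:are}]
Put $\Delta:=X-P_*$ and $\Gamma:=K-K_*$. Subtract the algebraic Riccati equation,
and substitute $A=F_*+K_*C$ and $\Delta C^\top=\Gamma-(K-XC^\top)$. This gives
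\begin{equation}\label{eq:lyap}
F_*\Delta+\Delta F_*^\top=\Gamma\Gamma^\top+N+\mathcal R,\qquad
|\mathcal R|\le\kappa\zeta .
\end{equation}
Hence
\[
\Delta=-\int_0^\infty e^{F_*u}(\Gamma\Gamma^\top+N+\mathcal R)e^{F_*^\top u}du
\le\kappa\zeta I .
\]
Since $X\ge0$, we obtain $|K|\le\|X\|\,|C|+\zeta\le\rho+\kappa\zeta$. This proves
(a) when $\zeta\le1$. Next, multiply \eqref{eq:lyap} by $Q$ and take the trace:
\[
c|\Gamma|^2\le-\Tr\Delta+\kappa\zeta\le\Tr P_*+\kappa\zeta .
\]
Thus $|K|^2\le\kappa(1+\zeta)$, which completes (a) when $\zeta>1$.

For (b), replace $\zeta$ by at most $\zeta+|N|$ and assume $N=0$. As
$\zeta\to0$, we have $\Delta\to0$ uniformly over $\cS$. Otherwise, (a) and
compactness would produce a positive semidefinite equilibrium of \eqref{eq:ric}
other than $P_*$. By \eqref{eq:lyap} and $|\Gamma|\le\kappa|\Delta|+\zeta$,
\[
|\Delta|\le\kappa(|\Delta|^2+\zeta^2+\zeta).
\]
So there is a constant $\zeta_0>0$ such that $|\Delta|\le\kappa\zeta$ whenever
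$\zeta\le\zeta_0$. For $\zeta>\zeta_0$, part (a) and $X\ge0$ give
$|\Delta|\le\kappa(1+\zeta)\le\kappa(1+\zeta_0^{-1})\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
The difference $\Delta:=P-P_*$ satisfies, for almost every $t$,
\[
\dot\Delta=F_*\Delta+\Delta F_*^\top-\Delta C^\top C\Delta-\dot P_*,\qquad
|\dot P_*|\le\kappa\delta .
\]
For small $\delta$, the function $z^\top Qz$ shows that $\dot z=F_*(t)z$ is
uniformly exponentially stable. Use variation of constants. Dropping the negative
quadratic term shows that $0\le P(t)\le\kappa_2I$ for all large $t$, with
$\kappa_2$ independent of $P(0)$. Keeping it gives
\[
|\Delta(t)|\le\kappa e^{-c(t-t_1)}|\Delta(t_1)|+\kappa\delta
+\kappa\int_{t_1}^te^{-c(t-u)}|\Delta(u)|^2du .
\]
A continuity argument and Gronwall's inequality then give a constant $a>0$ with
the following property for small $\delta$: if $|\Delta(t_1)|\le a$ at some time
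$t_1$, then $\limsup_{t\to\infty}|\Delta(t)|\le\kappa\delta$.

It remains to find $t_1$. Take a constant $\Theta\in\cS$ and an initial matrix
between $0$ and $\kappa_2I$. The corresponding solution satisfies
$|\Delta|<a/2$ at some time, and the same time works for all nearby data. By
compactness, such a time can always be found in a fixed interval $[0,T_1]$. Now
freeze the coefficients at a time at which $P\le\kappa_2I$. Over the next $T_1$
units of time, the true and frozen solutions are uniformly bounded, so they
differ by at most $\kappa\delta$ by Gronwall's inequality. The matrix $P_*$ also
moves by at most $\kappa\delta$. For small $\delta$, this supplies $t_1$.
\end{proof}

\end{document}
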